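\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand\head[1]{\medskip\noindent\textbf{#1\ \ }}
\def\pr{{\it Pr}}
\def\poly{{\rm poly}}
\def\A{{\bf A}}\def\B{{\bf B}}\def\C{{\bf C}}\def\D{{\bf D}}\def\F{{\bf F}}
\def\I{{\bf I}}\def\J{{\bf J}}\def\K{{\bf K}}\def\Lf{{\bf L}}\def\Rt{{\bf R}}
\def\Ob{{\bf O}}\def\Sp{{\bf S}}\def\T{{\bf T}}\def\V{{\bf V}}\def\X{{\bf X}}\def\Y{{\bf Y}}
\def\bt{{\bf t}}\def\bu{{\bf u}}\def\bv{{\bf v}}\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}

\title{One Circuit for All Identifiable Causal Effects:\\
Compiling Positive, Bounded-Width Models from Exact Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Darwiche proposed to compile a causal graph into an arithmetic circuit, fit its parameters once, and then read off any identifiable causal effect in linear time. We show that the fitting step is NP-hard even when the causal treewidth is at most three, and that the goal can be reached without it. Suppose that the observational distribution is positive and that its product moments are available exactly. Given a thinned jointree of bounded width for a model with bounded cardinalities, we construct in randomized polynomial time one circuit whose size is linear in the number of observed variables. The circuit takes an interventional query as input. It returns the exact causal effect if the do-calculus identifies it, and zero otherwise. We need no genericity assumption and no bound on the number of treatments or the size of confounded components. The circuit, whose constants may be negative, can also sum over exponentially many queries in one pass. Finally, if learning parity with noise is hard, then exact moments cannot be replaced by samples in this generality.
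\end{abstract}

\section{Introduction}

The do-calculus tells us which causal effects are determined by a causal graph and an observational distribution~\cite{TP02,SP06a,HV06}. It does not tell us how to compute them efficiently. Its formulas contain nested sums and ratios, and the sums can have exponentially many terms even when the graph is as simple as a confounded chain~\cite{RITD24}.

Darwiche~\cite{Dar22} described an attractive alternative. The causal graph is compiled into an arithmetic circuit with symbolic parameters, and these parameters are fitted once by maximum likelihood. Every identifiable effect then costs a single pass through the circuit. The compilation exploits causal mechanisms without knowing them~\cite{Dar20}, so its cost is governed by the \emph{causal treewidth}, which can be bounded when treewidth is not. The fitting step, however, came with no guarantee. This leaves the main question open: if a causal graph has bounded width, can we get efficiently from the observational distribution to a small circuit for its identifiable effects?

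We answer this question positively for models with bounded cardinalities and a positive observational distribution. We assume that a thinned jointree of bounded width is given and that moments of the distribution are exact, which is the infinite-data setting in which identifiability is defined. The answer cannot come from fitting parameters, as we prove this NP-hard under the same assumptions. We instead gather all identifiable effects in one exponentially large table, with zeros for the remaining queries. We show that this table derives from a factor of low rank, and that this factor is the only solution of a few equations that can be verified on circuits. These two facts allow an exact learning algorithm to build the circuit without ever recovering a mechanism or an exogenous distribution.

We begin with the needed background in Section~\ref{sec:models}, then state the results and compare them with earlier work in Section~\ref{sec:results}. Sections~\ref{sec:tree}--\ref{sec:compile} develop the algorithm and Section~\ref{sec:hard} contains the hardness results.

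\section{Causal Models, Jointrees and Identifiability}
\label{sec:models}

Uppercase letters denote variables and lowercase letters their values, with boldface for sets and their instantiations. All variables have finitely many values. A \emph{structural causal model} (SCM) has an acyclic \emph{causal graph}. Its roots are independent \emph{exogenous} variables. Every other variable \(X\) is \emph{endogenous} and is a function of its parents, called its \emph{mechanism}. A set \(\V\) of \(n\geq2\) endogenous variables is \emph{observed}, each having between \(2\) and \(d\) values. The other endogenous variables are \emph{hidden}. The SCM is \emph{positive} if \(\pr(\bv)>0\) for all \(\bv\). For disjoint \(\X,\Y\subseteq\V\), the \emph{causal effect} \(\pr(\y_\x)\) is the probability of \(\y\) after the mechanisms of \(\X\) are replaced by the constants \(\x\).

\head{Jointrees}
The \emph{family} of a variable consists of the variable and its parents.

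\begin{definition}\label{def:jt}
A ``thinned jointree'' is a tree whose nodes have one or three neighbors. Each leaf hosts the family of one variable and each edge carries a set of variables, its ``separator,'' such that:
\begin{itemize}
\item[(i)] every family is hosted, and the family of an exogenous variable is hosted exactly once;
\item[(ii)] if \(X\) occurs at a leaf, then this leaf is joined to some host of the family of \(X\) by a (possibly empty) path whose separators all contain \(X\).
\end{itemize}
It is ``classical'' if each separator contains all variables that occur on both sides of its edge.
\end{definition}

The thinning rules of~\cite{CD22,HCD23} preserve (ii), since they either cut a path between two hosts of the same family or remove a dead end. Hence the definition covers the jointrees that define causal treewidth. A \emph{cluster} is the family at a leaf or the union of the separators at an internal node. The \emph{width} \(w\) is the largest size of a cluster minus one. We write \(s\) for the largest number of instantiations of a separator, so \(s\leq c^{w+1}\) when all cardinalities are at most \(c\).

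\head{Identifiability}
A \emph{hidden path} is a directed path with at least one edge whose interior nodes are hidden. For distinct \(X,Y\in\V\), write \(X\rightarrow Y\) if there is a hidden path from \(X\) to \(Y\). Write \(X\leftrightarrow Y\), and call \(X\) and \(Y\) \emph{siblings}, if some exogenous variable has hidden paths to both. This graph on \(\V\) is the \emph{projection}. When nothing is hidden, it is the usual semi-Markovian diagram.

The words child and ancestor will refer to the projection. A \emph{sink} of \(\A\subseteq\V\) is a member with no child in \(\A\). A set is \emph{connected} if it is nonempty and connected by the bidirected edges inside it. The \emph{districts} of a set are its maximal connected subsets. Two sets are \emph{unconfounded} if they are disjoint and no bidirected edge joins them.

\begin{definition}
A ``hedge'' for a connected set \(\C\) is a connected set \(\F\supsetneq\C\) all of whose sinks lie in \(\C\). A set \(\D\subseteq\V\) is ``identifiable'' if none of its districts has a hedge. The effect \(\pr(\y_\x)\) is ``identifiable'' if \(\D_{\X,\Y}\) is, where \(\D_{\X,\Y}\) consists of \(\Y\) and its ancestors after \(\X\) is deleted from the projection.
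\end{definition}

This graphical condition holds exactly when the do-calculus identifies the effect in the projection, and exactly when the effect is non-parametrically identifiable there~\cite{SP06a,HV06}. Our proofs use only the graphical condition.

\head{C-Factors}
By substituting hidden mechanisms, we can write each \(X\in\V\) as a function \(g_X(\bv,\bu)\) of its parents in the projection and of the exogenous variables with a hidden path to it. The \emph{c-factor}~\cite{TP02} of \(\D\subseteq\V\) is
\[
Q[\D](\bv)=\pr\{\bu : g_X(\bv,\bu)=v_X \mbox{ for all } X\in\D\}.
\]
Let \(\bv[x]\) be \(\bv\) with the value of \(X\) changed to \(x\). The definition and the independence of exogenous variables give
\begin{align}
&Q[\emptyset]=1,\qquad Q[\D](\bv)\geq Q[\V](\bv)=\pr(\bv), \label{q0}\\
&Q[\A\cup\B]=Q[\A]\,Q[\B] &&\mbox{if \(\A,\B\) are unconfounded,}\label{q1}\\
&Q[\A\setminus X](\bv)=\textstyle\sum_x Q[\A](\bv[x]) &&\mbox{if \(X\) is a sink of \(\A\),}\label{q2}\\
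&\pr(\y_\x)=\textstyle\sum_{\D\setminus\Y}Q[\D](\bv) &&\mbox{for } \D=\D_{\X,\Y}.\label{q3}
\end{align}
In~(\ref{q3}), \(\bv\) agrees with \(\x\) and \(\y\). Variables outside \(\D\cup\X\) are not parents of \(\D\), so they can be fixed arbitrarily. By~(\ref{q0}) and~(\ref{q3}), all c-factors and all causal effects of a positive SCM are positive. We will also need the following standard facts; see~\cite{RERS23} for the surrounding theory.

\begin{lemma}\label{lem:id}
(a) \(\V\) is identifiable. The union of two unconfounded sets is identifiable iff both are.
(b) Removing a sink from an identifiable set leaves an identifiable set.
(c) Every connected identifiable set is reached from \(\V\) in at most \(n\) steps, each of which removes a sink or passes to a district.
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b), let \(X\) be a sink of an identifiable set \(\A\), and suppose that a district \(\C'\) of \(\A\setminus X\) has a hedge \(\F\). Let \(\C\) be the district of \(\A\) containing \(\C'\). The set \(\F\cup\C\) is connected and its sinks lie in \(\C\). As \(\C\) has no hedge, \(\F\subseteq\C\subseteq\A\). Then \(X\notin\F\), since it would be a sink of \(\F\) outside \(\C'\). So \(\F\) is a connected subset of \(\A\setminus X\) that strictly contains a district, which is impossible.

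For (c), let \(\C\) be the target and \(\F\supsetneq\C\) the current set. Since \(\F\) is not a hedge, it has a sink outside \(\C\) or is disconnected. Remove that sink, or pass to the district containing \(\C\).
\end{proof}

The procedure in (c) never deletes a member of a hedge, so it also decides identifiability in polynomial time.

\section{Causal Inference Without Parameters}
\label{sec:results}

\head{The Input}
Our algorithm receives the causal graph, a thinned jointree, the domains of the observed variables and access to the \emph{moments}
\[
\sum_{\bv}\pr(\bv)\prod_{X\in\V}\mu_X(v_X)
\]
for nonnegative integer weights \(\mu\) of its choice. Up to scaling, a moment is the probability of soft evidence. It is the limit of a sample average, and any smooth and decomposable circuit for \(\pr(\V)\) evaluates it in one pass. The algorithm is not told the cardinalities of the unobserved variables, which affect only its cost. We let \(N\) be the size of the graph and jointree, and \(\ell\) the total bit length of the exogenous probabilities, which we take to be rational. For real probabilities, our bounds hold without \(\ell\) as counts of arithmetic operations and zero tests.

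\head{The Circuit}
A \emph{query} \(q\) assigns to each observed variable \(Z\) a symbol \(q_Z\). This is either \(do(z)\), or a value \(z\), or \(*\). The first two kinds of symbols spell out a treatment \(\x\) and an outcome \(\y\). Let \(\Phi(q)=\pr(\y_\x)\) if this effect is identifiable and \(\Phi(q)=0\) otherwise. In analogy with the network polynomial~\cite{Dar03}, we define the \emph{effect polynomial}
\[
\sum_q\Phi(q)\prod_{Z\in\V}\lambda_{Z,q_Z}.
\]
Setting the indicators \(\lambda_{Z,q_Z}\) to \(1\) and all others to \(0\) yields \(\Phi(q)\). In a positive SCM this value is zero only for unidentifiable queries, so one evaluation both tests identifiability and computes the effect. The following is our main result.

\begin{thm}\label{thm:main}
Consider a positive SCM and a thinned jointree of width \(w\) whose separators have at most \(s\) instantiations. Let \(k=w+1\) if the jointree is classical and \(k=w+1+\log_2s\) otherwise. Given the graph, the jointree and exact moments, a randomized algorithm constructs, with probability at least \(1-\delta\), an arithmetic circuit for the effect polynomial of size
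\[
2^{O(k^3\log k)}\cdot s^6\,d\,n
\qquad\mbox{in time}\qquad
2^{O(k^3\log k)}\cdot\poly(N,d,s,\ell,\log(1/\delta)).
\]
The circuit uses only additions, multiplications and (possibly negative) constants.
\end{thm}

For bounded width and cardinalities, the circuit has size \(O(n)\) and is found in polynomial time. Districts can be arbitrarily large, and the parameters can be degenerate in any way that respects positivity. Positivity is compatible with an unbounded gap between treewidth and causal treewidth, as the models in Theorem~\ref{thm:np} will show. On the way to Theorem~\ref{thm:main}, we show that a single effect can be computed without the factor that depends on \(k\).

\begin{thm}\label{thm:one}
Under the assumptions of Theorem~\ref{thm:main}, any one identifiable effect can be computed exactly, with probability at least \(1-\delta\), in time \(\poly(N,d,s,\ell,\log(1/\delta))\).
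\end{thm}

\head{Summing Over Queries}
One circuit gives more than a fast procedure for each query, as its indicators can take arbitrary values. Fix an outcome \(y\) and values \(\x\) for \(m\) other observed variables \(\X\). For \(\A\subseteq\X\), let \(\nu(\A)\) be the effect on \(y\) of setting \(\A\) to its values in \(\x\). The Shapley values of the game \(\nu\) are known as do-Shapley values~\cite{Jung22}, and they involve \(2^m\) effects.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, if all effects \(\nu(\A)\) are identifiable, then the do-Shapley values can be computed exactly with the same time bound and success probability.
\end{corollary}

\begin{proof}
For \(X\in\X\), put weight \(p_X\) on \(do(x)\) and \(1-p_X\) on \(*\). Select \(y\) for the outcome and \(*\) for all other variables. The circuit then computes the multilinear extension \(f(p)\) of \(\nu\). The Shapley value of \(X\) is \(\int_0^1\frac{\partial f}{\partial p_X}(t,\ldots,t)\,dt\)~\cite{Owen72}. The integrand has degree below \(m\), so it can be interpolated, as in~\cite{VLSS22}.
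\end{proof}

\head{Earlier Approaches}
Raichev et al.~\cite{RITD24} pursue the fitting approach of~\cite{Dar22} using EM, with good empirical results but no guarantee of reaching the maximum likelihood. Dechter et al.~\cite{DRIT25} evaluate an identifiability formula on the empirical distribution, at a cost governed by the hypertree width of the formula. Bhattacharyya et al.~\cite{BGKRV22} give finite-sample guarantees when districts and in-degrees are bounded.

Closest to our setting, Wang and Kwiatkowska~\cite{WK23} start from a circuit for \(\pr(\V)\) and evaluate formulas such as back-door and front-door by operating on it; see also~\cite{WMVC24}. Since reciprocals of circuits are intractable in general~\cite{Ver21}, they require determinism properties tailored to the formula. They also prove back-door adjustment \#P-hard on structured, deterministic circuits. A small circuit for \(\pr(\V)\) is therefore not enough. What helps us is the width of the causal model behind it, which keeps every quotient we need small.

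\head{The Compilation Process}
Our basic tool is the exact learning of weighted automata from evaluations and counterexamples~\cite{Ang87,BBBKV00,HO06,MW15}. As in spectral learning~\cite{HKZ12}, it replaces hidden parameters by signed, observable ones. We cannot apply it to the table of all causal effects, since the unidentifiable entries cannot be evaluated. Once these entries are set to zero, we face three tasks. We must evaluate the remaining entries (Section~\ref{sec:mech}), show that the zeros keep the rank small, and find counterexamples with no teacher to supply them (Section~\ref{sec:compile}).

\section{Tree Circuits}
\label{sec:tree}

A \emph{vtree} is a rooted, full binary tree whose leaves are the observed variables. Give each leaf a finite alphabet. A \emph{point} assigns a letter to each leaf, and a \emph{factor} maps points to numbers. A letter may have several components. For example, a bit at each leaf encodes a set \(\D\subseteq\V\), so \((\D,\bv)\mapsto Q[\D](\bv)\) is a factor. Each non-root node \(t\) arranges a factor as a matrix, with rows indexed by assignments to the leaves below \(t\) and columns by assignments to the other leaves. The \emph{rank} of a factor is the largest rank of these matrices.

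\begin{definition}
A ``tree circuit'' has a dimension \(r_t\geq0\) for each vtree node \(t\), equal to \(1\) at the root. Each leaf maps its letter to a vector of its dimension. Each internal node applies a bilinear map to the vectors of its two children. The value at the root is the factor computed, and \(\max_t r_t\) is the ``dimension'' of the circuit.
\end{definition}

Tree circuits support the following familiar operations in deterministic polynomial time. They can be added and multiplied pointwise by taking direct sums and tensor products, which adds and multiplies dimensions. At any leaf we can substitute letters, multiply by a function of the letter, or sum out a component of the letter, without changing dimensions. Finally, we can test whether a circuit \(h\) is identically zero by summing \(h^2\) over all points. If it is not, we find a nonzero point by fixing letters one at a time while keeping this sum positive. Bit lengths stay polynomial, because every value is multilinear in the tables of the nodes.

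A \emph{checker} for a factor \(\phi\) takes a tree circuit \(h\), and either confirms that \(h=\phi\) or returns a point where they differ. The next lemma is the learning algorithm of~\cite{HO06,MW15} on a fixed tree. We include a short proof.

\begin{lemma}\label{lem:learn}
Suppose \(\phi\) has rank at most \(r\), can be evaluated, and has a checker. Then a tree circuit for \(\phi\) of dimension at most \(r\) can be found, without knowing \(r\), using at most \(2nr+1\) calls to the checker. The number of evaluations and the remaining time are polynomial in \(n\), \(r\), the alphabet sizes and the bit length of the values of \(\phi\).
\end{lemma}

\begin{proof}
For each non-root node \(t\) we keep rows \(I_t\) and columns \(J_t\), initially empty, such that \(M_t=\phi(I_t,J_t)\) is square and nonsingular. For an assignment \(a\) below \(t\), let \(\alpha_t(a)=\phi(a,J_t)M_t^{-1}\), a vector indexed by \(I_t\). At the root, let \(J_t\) contain only the empty assignment and let \(\alpha_t=\phi\). The hypothesis \(h\) uses \(h_t=\alpha_t\) at the leaves. At a node \(t\) with children \(p\) and \(p'\), it uses
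\[
h_t(a,a')=\sum_{i\in I_p}\sum_{j\in I_{p'}}h_p(a)_i\,h_{p'}(a')_j\,\alpha_t(i,j).
\]
Given a point where \(h\neq\phi\), take a lowest node \(t\) at which \(h_t\) and \(\alpha_t\) differ on this point. It is an internal node, and for some \(c\in J_t\),
\[
\phi(a,a',c)\neq\sum_{i,j}\alpha_p(a)_i\,\alpha_{p'}(a')_j\,\phi(i,j,c).
\]
Hence either \(\phi(a,a',c)\neq\sum_i\alpha_p(a)_i\,\phi(i,a',c)\), or \(\phi(i,a',c)\neq\sum_j\alpha_{p'}(a')_j\,\phi(i,j,c)\) for some \(i\in I_p\). In the first case, add row \(a\) and column \((a',c)\) to \(M_p\). In the second, add row \(a'\) and column \((i,c)\) to \(M_{p'}\). The inequality says that the Schur complement is nonzero, so the enlarged matrix is nonsingular. Each of the \(2n-2\) matrices can grow at most \(r\) times. By Cramer's rule, each constant of each hypothesis is a ratio of minors of \(\phi\) of order at most \(r\), which bounds its bit length.
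\end{proof}

Note that the size of the output is bounded in terms of \(\phi\) alone, so errors in size or bit length cannot accumulate over repeated uses. Most of our checkers will come from equations. An \emph{equation} for an unknown factor \(h\) has the form
\[
\gamma_0+\sum_i\gamma_i\cdot(h\circ\sigma_i)+\sum_{i,j}\gamma_{ij}\cdot(h\circ\sigma_i)(h\circ\sigma_j)=0.
\]
Here the \(\gamma\)'s are given tree circuits over some alphabets, each \(\sigma_i\) maps these alphabets to those of \(h\) leaf by leaf, and equality is required at all points.

\begin{corollary}\label{cor:eq}
If \(\phi\) can be evaluated and is the only solution of a given system of equations, then it has a deterministic checker that uses polynomial time and polynomially many evaluations.
\end{corollary}

\begin{proof}
Given \(h\), build a tree circuit for each left-hand side and test it for zero. If all are zero then \(h=\phi\). Otherwise we get a point \(a\) at which \(h\) violates an equation that \(\phi\) satisfies. So \(h\) and \(\phi\) differ at one of the points \(\sigma_i(a)\), and we find it by evaluation.
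\end{proof}

In particular, we can \emph{divide}. If \(f\) and \(g\) are tree circuits and \(g\) is nowhere zero, then \(f/g\) can be evaluated and is the only solution of \(gh-f=0\). We thus obtain a circuit for \(f/g\) in time polynomial in the input and the rank of \(f/g\). Taking \(g=1\) \emph{compresses} a circuit to the rank of its factor.

\section{Tree Circuits with Causal Mechanisms}
\label{sec:mech}

From here on, the assumptions of Theorem~\ref{thm:main} are in force. Choose one \emph{primary} host for the family of each variable. Take the smallest subtree that connects the primary hosts of observed variables, suppress its nodes of degree two, and root it by subdividing an edge. This is our vtree. Each of its non-root nodes defines a \emph{cut} \((\Lf,\Rt)\) of \(\V\), which is the split of primary hosts made by some jointree edge.

Regard each bidirected edge as a pair of opposite arcs. A \emph{hub} of a cut is a pair \((\I,\J)\) of sets on opposite sides such that \(\I\times\J\) consists of directed edges of the projection, or consists of bidirected arcs. We call \(\I\) and \(\J\) its \emph{ports}.

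\begin{lemma}\label{lem:cut}
(a) The factor \((\D,\bv)\mapsto Q[\D](\bv)\) has rank at most \(s^2\).
(b) For each cut, the directed edges across it are covered by at most \(2k\) hubs, and the bidirected arcs by at most \(4k\) hubs.
\end{lemma}

\begin{proof}
Fix a jointree edge. Let \(\Sp\) be its separator and \(\T\) the set of variables that occur on both of its sides. Let \(\K\) be the set of variables \(X\) such that every directed path from an exogenous variable to \(X\) meets \(\Sp\), endpoints included. (Closures of this kind are used for functional dependencies in~\cite{Adl08}.) A variable in \(\K\setminus\Sp\) is endogenous and has all its parents in \(\K\).

We first show that \(\T\subseteq\K\). If \(X\notin\Sp\) occurs on one side, then Definition~\ref{def:jt}(ii) puts a host of its family on that side, so its parents occur there too. Suppose a path from an exogenous \(U\) to \(X\in\T\) avoids \(\Sp\). Following it backwards on each side gives two hosts for the family of \(U\), contradicting~(i).

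Let \(\Ob=\K\cap\V\). When all mechanisms hold, the values of \(\Sp\) determine those of \(\K\). Every instantiation of \(\Ob\) has positive probability, so \(\Ob\) has at most \(s\) instantiations and \(|\Ob|\leq\log_2s\).

(a) View mechanisms as 0/1 tables. To obtain \(Q[\D](\bv)\), we multiply the exogenous distributions, the hidden mechanisms and the mechanisms of \(\D\), and sum out all unobserved variables. Place each table at its primary host and condition on an instantiation \(\bt\) of \(\T\). The sum then splits as
\[
Q[\D](\bv)=\sum_{\bt}\psi_{\bt}(\D\cap\Lf,\bv_\Lf)\,\psi'_{\bt}(\D\cap\Rt,\bv_\Rt),
\]
where each of \(\psi_\bt,\psi'_\bt\) also tests that its part of \(\bv\) agrees with \(\bt\). The term for \(\bt\) vanishes identically unless \(\bt\) extends to an instantiation of all variables that satisfies the hidden mechanisms. In such an instantiation, the values of \(\Sp\cup\Ob\) determine those of \(\K\), and hence \(\bt\). So at most \(s^2\) terms remain.

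(b) Any directed path whose endpoints have primary hosts on opposite sides meets \(\T\). Indeed, some edge \(Z\rightarrow Z'\) on it has this property too, and \(Z\) occurs at both primary hosts.

Consider a hidden path from an observed \(X\) to an observed \(Y\) on the other side. If the jointree is classical, the path meets \(\Sp\supseteq\T\). In general, either \(X\in\Ob\), or some path from an exogenous variable to \(X\) avoids \(\Sp\). In the second case \(\T\subseteq\K\) forces the hidden path to meet \(\Sp\). So a set of at most \(k\) variables meets all these hidden paths. For each such variable \(Z\) and each direction across the cut, the pairs \((X,Y)\) joined by a hidden path containing \(Z\) form a product set. If \(Z\) is hidden, this follows by concatenating paths at \(Z\). If \(Z\) is observed, it is an endpoint and the pairs form a star. This gives at most \(2k\) hubs.

Now let an exogenous \(U\) have hidden paths to \(X\) and \(Y\) on opposite sides. One of these paths ends on the side opposite to the host of \(U\). It meets \(\T\), and hence \(\Sp\). Fix \(Z\in\Sp\) and a side for \(Y\), and consider the pairs \((X,Y)\) across the cut for which some exogenous variable has a hidden path to \(X\) and a hidden path containing \(Z\) to \(Y\). These pairs again form a product set. Taking both orientations gives at most \(4k\) hubs.
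\end{proof}

The hubs appear only in the analysis. Part (a) already lets us carry out any identification on circuits.

\begin{lemma}\label{lem:q}
(a) With probability at least \(1-\delta\), a tree circuit for \(\pr(\V)\) of dimension at most \(s^2\) can be found from moments in time \(\poly(n,d,s,\ell,\log(1/\delta))\).
(b) From this circuit, a tree circuit for the c-factor of any identifiable set can be found deterministically in time \(\poly(n,d,s,\ell)\).
\end{lemma}

\begin{proof}
Every c-factor has rank at most \(s^2\) by Lemma~\ref{lem:cut}. Its values are sums of probabilities \(\pr(\bu)\), so they have \(O(\ell)\) bits.

(a) Each \(\pr(\bv)\) is a moment, so Lemma~\ref{lem:learn} only needs a checker. Given \(h\), consider the polynomial \(\sum_\bv(\pr(\bv)-h(\bv))\prod_X\mu_X(v_X)\) in the weights \(\mu\). It has degree at most \(n\), and we can evaluate it. On the \(j\)th call, draw the weights uniformly from \(\{1,\ldots,\lceil2^jn/\delta\rceil\}\) and confirm \(h\) if the value is zero. By the Schwartz--Zippel lemma, the total probability of a false confirmation is at most \(\delta\). Suppose the value is nonzero. It is linear in each vector \(\mu_X\), so we can replace these vectors one at a time by unit vectors while keeping it nonzero. This yields a counterexample.

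(b) By Lemma~\ref{lem:id}(c), it suffices to implement three steps, each used \(O(n^2)\) times. Removing a sink is a sum at one leaf, by~(\ref{q2}). Uniting unconfounded sets is a product, by~(\ref{q1}), which we then compress. It remains to pass from a set \(\F\) to a district \(\C\). Order \(\F\) topologically as \(X_1,\ldots,X_m\), and let \(\F_i=\{X_1,\ldots,X_i\}\) and \(\C_i=\C\cap\F_i\). We get all \(Q[\F_i]\) by removing sinks. If \(X_i\notin\C\) then \(\C_i=\C_{i-1}\). Otherwise~(\ref{q1}) gives
\[
Q[\C_i]=\frac{Q[\C_{i-1}]\;Q[\F_i]}{Q[\F_{i-1}]}.
\]
The denominator is positive and the quotient is a c-factor. Hence the division takes polynomial time and returns a circuit of dimension at most \(s^2\).
\end{proof}

Theorem~\ref{thm:one} follows from Lemma~\ref{lem:q} and~(\ref{q3}). Part (a) is the only place where we use moments or randomness.

\section{Compiling Identifiable Effects Into a Circuit}
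\label{sec:compile}

Let \(\iota(\D)\) be \(1\) if \(\D\) is identifiable and \(0\) otherwise. Similarly, let \(\kappa(\D)\) indicate whether \(\D\) is connected. Our target is the factor
\[
W(\D,\bv)=\iota(\D)\,Q[\D](\bv),
\]
which we can evaluate by Lemma~\ref{lem:q}. We next bound its rank and then give it a checker.

\head{The Rank of Identifiability}
Fix a cut and consider two players who know the projection. One sees the letters on \(\Lf\) and the other those on \(\Rt\). If they can agree on the value of a 0/1 factor by deterministically exchanging \(c\) bits, then its matrix is a sum of at most \(2^c\) matrices of rank one~\cite{MS82}. The identification procedure can take on the order of \(n\) steps, but we will see that only a few of them need to be communicated.

\begin{lemma}\label{lem:rank}
The factor \(\kappa\) has rank \(2^{O(k^2)}\), and \(\iota\) has rank \(2^{O(k^3\log k)}\). Hence \(W\) has rank at most \(2^{O(k^3\log k)}s^2\).
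\end{lemma}

\begin{proof}
Fix a cut and its \(O(k)\) hubs. For sets \(\C\subseteq\F\), call two subsets of one side \emph{linked} if a bidirected path, possibly of length zero, joins them inside that side's part of \(\F\). The \emph{summary} of a side records which of its ports meet \(\F\), which pairs of its ports are linked, and which of its ports are linked to its part of \(\C\). It has \(O(k^2)\) bits. When \(\C\) is fixed and \(\F\) shrinks, these bits can only change from \(1\) to \(0\).

Suppose a player knows her parts of \(\C\) and \(\F\) and the other summary. She can then decide, for each of her nodes, whether it has a child in \(\F\) and whether a bidirected path in \(\F\) joins it to \(\C\). The reason is that each visit of a path to the other side starts at a port, and ends at a port or in \(\C\). Conversely, any visit allowed by the summary can be made, because all pairs in a hub are adjacent.

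On input \(\D\), the players first exchange summaries for \(\F=\D\) and \(\C=\emptyset\). Call a bidirected hub \emph{active} if both its ports meet \(\D\). The members of \(\D\) in an active hub lie in one district, and every district that meets both sides contains those of some active hub. Two active hubs belong to the same district iff they are joined by a chain of active hubs with linked ports. So the players agree on a list of the at most \(4k\) districts that meet both sides, and each knows her part of them. Every other district is known entirely to one player. Two more bits from each, saying whether she has zero, one or more such districts, determine \(\kappa(\D)\).

For \(\iota(\D)\), each player first reports whether one of her own districts has a hedge. This depends only on the district and the projection. They then process each shared district \(\C\), starting with \(\F=\V\) and exchanging summaries. They take turns. On her turn, a player repeatedly deletes any of her nodes in \(\F\setminus\C\) that has no child in \(\F\) or no bidirected path to \(\C\) in \(\F\). When none is left, she announces the positions of her summary bits that have changed. They stop after two consecutive turns without a change, at which point neither can delete a node.

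No member of a hedge for \(\C\) is ever deleted, and the final \(\F\) is either \(\C\) or a hedge. So \(\C\) has no hedge iff the final \(\F\) equals \(\C\), which takes two bits to check. Each summary bit changes at most once, so there are \(O(k^2)\) turns and \(O(k^2\log k)\) bits per district. The total is \(O(k^3\log k)\). The bound for \(W\) follows from Lemma~\ref{lem:cut}(a), as rank is submultiplicative under pointwise products.
\end{proof}

\head{The Equations}
The identities behind identification turn out to determine \(W\).

\begin{lemma}\label{lem:unique}
The factor \(W\) is the only real factor \(h\) that satisfies, for all \(\bv\),
\begin{align}
&h(\V,\bv)=\pr(\bv),\label{e0}\\
&h(\A\cup\B,\bv)=h(\A,\bv)\,h(\B,\bv)&&\mbox{if \(\A,\B\) are unconfounded,}\label{e1}\\
&h(\A,\bv)\Big(h(\A\setminus X,\bv)-\textstyle\sum_xh(\A,\bv[x])\Big)=0&&\mbox{if \(X\) is a sink of \(\A\),}\label{e2}\\
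&h(\D,\bv)=0&&\mbox{if a district \(\C\) of \(\D\) has a hedge \(\F\).}\label{e3}
\end{align}
\end{lemma}

\begin{proof}
The factor \(W\) satisfies~(\ref{e0}) and~(\ref{e1}) by Lemma~\ref{lem:id}(a) with~(\ref{q0}) and~(\ref{q1}). It satisfies~(\ref{e2}) by Lemma~\ref{lem:id}(b) and~(\ref{q2}), and~(\ref{e3}) by definition.

Let \(h\) be any solution, and call \(\D\) \emph{correct} if \(h(\D,\cdot)=Q[\D]\). The set \(\V\) is correct. Since c-factors are positive,~(\ref{e2}) shows that removing a sink preserves correctness; in particular, \(\emptyset\) is correct. By~(\ref{e1}), the union of two unconfounded correct sets is correct.

Conversely, suppose \(\A,\B\) are unconfounded and \(\A\cup\B\) is correct. We show that both are correct by induction on \(|\A\cup\B|\), the empty case being trivial. Take a sink \(X\) of the union, say \(X\in\A\). Then \((\A\setminus X)\cup\B\) is correct, so \(\B\) is correct by induction. Now~(\ref{e1}) gives \(h(\A,\cdot)=Q[\A\cup\B]/Q[\B]=Q[\A]\).

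Passing to a district therefore preserves correctness. By Lemma~\ref{lem:id}(c), all connected identifiable sets are correct, and by taking unions so are all identifiable sets. Equation~(\ref{e3}) settles the other sets.
\end{proof}

\head{The Side Conditions}
Lemma~\ref{lem:unique} lists exponentially many constraints. To use Corollary~\ref{cor:eq}, we encode the sets in the letters and multiply each line by a tree circuit for its side condition. Suppose the letters encode a constant number of subsets of \(\V\), and the alphabets have size \(\poly(d)\). A \emph{local condition} is a product \(\prod_{Z\in\V}\chi_Z\) of 0/1 factors. Each \(\chi_Z\) may depend only on the letter of \(Z\) and, for each encoded set, on whether that set contains a child of \(Z\) and whether it contains a sibling of \(Z\).

\begin{lemma}\label{lem:local}
A local condition has a tree circuit of dimension \(2^{O(k)}\), and \(\kappa\) has one of dimension \(2^{O(k^2)}\). Both can be found in time \(2^{O(k^2)}\poly(n,d)\).
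\end{lemma}

\begin{proof}
The condition that a set contains no child, or no sibling, of \(Z\) is a product of functions of single letters. Each \(\chi_Z\) is thus a sum of \(O(1)\) such products and has a circuit of constant dimension. Any partial product of the \(\chi_Z\) has rank \(2^{O(k)}\). To see this, let the players announce which ports meet which encoded sets, after which each can evaluate her own \(\chi_Z\). We therefore multiply the \(\chi_Z\) one at a time and compress after each product.

The factor \(\kappa\) is easy to evaluate, and it satisfies
\begin{align*}
&h(\emptyset)=0,\qquad h(\{Z\})=1&&\mbox{for all } Z,\\
&h(\A)\,\big(h(\A\cup\{Z\})-1\big)=0&&\mbox{if \(Z\) has a sibling in \(\A\),}\\
&h(\A\cup\B)=0&&\mbox{if \(\A,\B\) are nonempty and unconfounded.}
\end{align*}
It is the only solution. The first two lines force the value \(1\) on connected sets, and the last forces \(0\) on nonempty disconnected sets. Being unconfounded is a local condition, and the other side conditions have circuits of constant dimension once \(Z\) is fixed. So these lines form \(O(n)\) equations, and Corollary~\ref{cor:eq} with Lemmas~\ref{lem:learn} and~\ref{lem:rank} gives the circuit.
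\end{proof}

\head{The Algorithm}
We can now put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute a tree circuit for \(\pr(\V)\) by Lemma~\ref{lem:q}(a) and assume it is correct. We claim that (\ref{e0})--(\ref{e3}) form \(n+3\) equations in the sense of Section~\ref{sec:tree}. This is clear for~(\ref{e0}). The side condition of~(\ref{e1}) is local, and so is that of~(\ref{e2}) for each fixed \(X\). For~(\ref{e3}), let the letters encode \(\D,\C,\F\) and \(\bv\). Its side condition is the product of \(\kappa(\C)\,\kappa(\F)\), the indicator of \(\F\neq\C\), which has dimension two, and the following local condition:
\begin{quote}
\(\C\subseteq\D\cap\F\), no member of \(\C\) has a sibling in \(\D\setminus\C\), and every member of \(\F\setminus\C\) has a child in \(\F\).
\end{quote}
Lemma~\ref{lem:local} supplies all these circuits.

The factor \(W\) can be evaluated by Lemma~\ref{lem:q}(b), and it has a checker by Lemma~\ref{lem:unique} and Corollary~\ref{cor:eq}. Lemmas~\ref{lem:learn} and~\ref{lem:rank} now give a tree circuit for \(W\) of dimension \(2^{O(k^3\log k)}s^2\) within the stated time.

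It remains to pass from sets to queries. Let the letters encode a query \(q\), a set \(\D\) and an instantiation \(\bv\). Consider the local condition that requires the following of every \(Z\):
\begin{itemize}
\item \(Z\in\D\) iff \(q_Z\) is a value, or \(q_Z=*\) and \(Z\) has a child in \(\D\);
\item \(v_Z=z\) if \(q_Z\) is \(z\) or \(do(z)\), and \(v_Z\) is a fixed default value if \(q_Z=*\) and \(Z\notin\D\).
\end{itemize}
By induction in reverse topological order, the first requirement forces \(\D=\D_{\X,\Y}\). Multiply this condition by \(W(\D,\bv)\) and sum out \(\D\) and \(\bv\) at the leaves. By~(\ref{q3}), the result is a tree circuit \(h\) for \(\Phi\), of dimension \(r=2^{O(k^3\log k)}s^2\). Finally, replace the vector at each leaf \(Z\) by \(\sum_a\lambda_{Z,a}h_Z(a)\), where \(a\) ranges over its at most \(2d+1\) symbols. By bilinearity, the root computes the effect polynomial. Writing out the bilinear maps gives an arithmetic circuit of size \(O(n(r^3+dr))\).
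\end{proof}

\section{The Cost of Parameters and Samples}
\label{sec:hard}

We close by examining two choices made above: we did not fit the parameters of the causal graph, and we used exact moments.

\head{Fitting Parameters}
With infinite data, maximizing likelihood amounts to minimizing the KL divergence from \(\pr(\V)\) to the distribution of the fitted model.

\begin{thm}\label{thm:np}
Suppose we are given a causal graph with prescribed cardinalities at most \(4\), a thinned jointree of width \(3\), and a smooth, decomposable circuit for a positive distribution that some SCM with this graph and these cardinalities induces. It is NP-hard to find mechanisms and exogenous distributions that achieve KL divergence at most \(10^{-4}\).
\end{thm}

\begin{proof}
Let \(\Gamma\) be an undirected graph without isolated vertices. Take exogenous variables \(U\), \(U_0\) and one \(U_e\) per edge \(e\), all with values in \(\mathbb Z_4\). Each vertex \(a\) has a hidden binary variable \(H_a\) with parent \(U\). The observed variables take values in \(\mathbb Z_4\). They are \(Z_0\), with parents \(U,U_0\), and \(Z_e\) for each edge \(e=ab\), with parents \(H_a,H_b,U_e\).

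For each edge \(e=ab\), join the family of \(Z_e\) successively with that of \(U_e\) and with replicas of those of \(H_a\) and \(H_b\). Also join the families of \(Z_0\) and \(U_0\). Connect these fragments and the family of \(U\) using the separator \(\{U\}\), as in the cascade of~\cite{Dar22}. This thinned jointree has width \(3\), whereas the treewidth is at least that of \(\Gamma\).

Let \(P\) be the distribution obtained by drawing \(U\) uniformly and letting each observed variable be \(U\) plus independent noise. The noise is \(0\) with probability \(1/2\) and each other value with probability \(1/6\). Then \(P\) is positive and, as a mixture of four product distributions, has a circuit of linear size. There are three ways to split \(\mathbb Z_4\) into two pairs, which we use as colors. Given a proper \(3\)-coloring of \(\Gamma\), let \(H_a\) indicate the pair containing \(U\) in the color of \(a\). Then \(H_a,H_b\) determine \(U\) for every edge \(ab\), so some SCM on our graph induces \(P\).

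Conversely, let an SCM on our graph have divergence at most \(10^{-4}\). The matrix \(P(Z_0,Z_e)\) equals \(\frac14M^2\), where the noise matrix \(M\) is symmetric with eigenvalues \(1,\frac13,\frac13,\frac13\). Its least singular value is thus \(1/36\). By Pinsker's inequality, the corresponding matrix of the SCM differs from it by at most \(\sqrt{2\cdot10^{-4}}<1/36\) in the entrywise \(1\)-norm, so it has rank \(4\). Since \(Z_0\) and \(Z_e\) are independent given \(H_a,H_b\), this pair takes all four values. Hence \(H_a\) and \(H_b\) split \(\mathbb Z_4\) into pairs in different ways, and the mechanisms give a proper \(3\)-coloring. Finding one in a \(3\)-colorable graph is NP-hard.
\end{proof}

On these same inputs, Theorem~\ref{thm:main} applies with \(s=16\).

\head{Using Samples}
The \emph{noisy parity assumption}~\cite{BFKL93} concerns samples \((\z,b)\) with \(\z\) uniform in \(\{0,1\}^m\). It says that no randomized polynomial-time algorithm can distinguish two cases with constant advantage. In one, \(b\) is an independent fair bit. In the other, \(b\) is a fixed, secret, uniformly chosen parity of \(\z\), flipped with probability \(1/10\). The next proof combines the encoding of parity by a hidden chain~\cite{MR05} with high-dimensional confounding in the spirit of~\cite{RR97}.

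\begin{thm}\label{thm:lpn}
Under the noisy parity assumption, no polynomial-time algorithm estimates identifiable effects within \(1/20\), with probability \(2/3\), from the causal graph and samples of \(\pr(\V)\). This holds even for binary variables and treewidth \(3\), when the conditional probabilities of each observed variable given the earlier ones lie in \([1/4,3/4]\).
\end{thm}

\begin{proof}
Let \(Z_1,\ldots,Z_m\) be observed copies of independent fair bits. Let \(H_i\) be hidden with parents \(Z_i\) and, for \(i>1\), \(H_{i-1}\). The observed \(X\) has parents \(H_m,U_X\), and the observed \(Y\) has parents \(X,H_m,U_Y\). The treewidth is \(3\). The projection has no bidirected edges, so all effects are identifiable.

In the first model, \(X\) is a fair bit and \(Y\) copies it with probability \(5/8\). The effect of \(X=1\) on \(Y=1\) is \(5/8\). In the second model, \(H_m\) is the secret parity, and each of \(X,Y\) is \(H_m\) flipped independently with probability \(1/4\). The effect is \(1/2\) unless the parity is empty, which has probability \(2^{-m}\).

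In the second model, \(X=Y\) has probability \(5/8\) given any \(\z\). On this event \(X\neq H_m\) has probability \(1/10\), and off it \(X\) is a fair bit. Now map a sample \((\z,b)\) to \((\z,b,b)\) with probability \(5/8\), and otherwise to \((\z,c,1-c)\) for a fresh fair bit \(c\). The two cases of the assumption become samples from the two models, and an estimate within \(1/20\) tells them apart.
\end{proof}

\section{Conclusion}

For positive models with bounded cardinalities and a given thinned jointree of bounded width, exact moments suffice to compile all identifiable effects into one linear-size circuit in randomized polynomial time. The circuit is also its own identifiability test. Under the same assumptions, fitting the model is NP-hard, so one can learn everything that the do-calculus says about interventions without being able to find a model that explains the data. Several questions remain. One is whether the factor \(2^{O(k^3\log k)}\) can be replaced by a polynomial in \(s\) when the circuit may behave arbitrarily on unidentifiable queries. Another is whether identifiable counterfactuals can be compiled in the same way. A third is which conditioning assumptions make the compilation stable under sampling error; Theorem~\ref{thm:lpn} indicates that some are needed.

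\end{document}
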